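# Reinforcement Learning with Feedback Graphs and Shared Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning with a feedback graph, an oracle supplements each real transition with samples for neighboring state-action pairs. For symmetric graphs, the minimax regret over $T$ episodes of length $H$ is of order $H\sqrt{\alpha T}$, where $\alpha$ is the independence number. This is a worst case over oracles, whereas a data augmentation oracle usually reuses the noise of the real transition. We determine what this dependence is worth when its form is unknown. If each side observation is an unknown relabeling of the real outcome except with probability $\nu$, the rate is $H\sqrt{(\rho+\min\{1,\nu H\}\alpha)T}$ up to logarithmic factors and lower-order terms. Here $\rho$ is the packing number, which is at most the domination number. If $\nu=0$ and a suitable set of pairs is reachable, $\rho$ can be replaced by the number of connected components at an additional cost of order $T^{1/3}$. We show that this cost is unavoidable.

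## 1 Introduction

Data augmentation is a convenient way to give a reinforcement learning (RL) agent knowledge about its environment. Dann, Mansour, Mohri, Sekhari and Sridharan [1] model it by an oracle and a *feedback graph* on state-action pairs: playing a pair also yields a sampled transition for each of its neighbors. For symmetric graphs they prove regret $\tilde O(H\sqrt{\alpha T})$, up to a lower-order term, and a matching lower bound.

Their model allows simultaneous observations to be dependent, so that the oracle can construct side observations from the current transition. Their algorithm tolerates this dependence but makes no use of it. We ask:

> *If side observations share their noise with the real transition, can an agent learn faster than the independence number allows?*

Consider the robot of [1], which senses the cells in its line of sight. When it slips, the oracle reports where the same slip would have taken it from each visible cell. The learner does not know how the oracle translates outcomes, and it can consult the oracle only where the robot stands. Now take two cells that cannot see each other but both see a third. At each of them, the robot can learn how its own outcomes correspond to those of the third cell. It can then pool the data of the two cells, without ever visiting the third.

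We show that this effect changes the graph parameter that governs regret (Table 1). Section 4 replaces the independence number by the *packing number* $\rho$, with $\alpha$ multiplying only the noise that is not shared. Section 5 shows that deliberate visits to a *backbone* let information cross an entire connected component. Section 6 gives the lower bounds.

| Oracle | Regret, up to logarithms | Additive term | Matching lower bound |
|---|---|---|---|
| Arbitrary [1] | $H\sqrt{\alpha T}$ | $\alpha BH^2$ | [1] |
| Fresh noise $\nu$ (Theorem 1) | $H\sqrt{(\rho+\min\{1,\nu H\}\alpha)T}$ | $\lvert\mathcal X\rvert BH^2$ | Every symmetric graph |
| $\nu=0$, reachable backbone (Theorem 3) | $H\sqrt{cT}+(\beta\rho BH^4T/p_0)^{1/3}$ | $\lvert\mathcal X\rvert BH^2/p_0$ | Bounded degree, among others |

*Table 1. The graph has vertex set $\mathcal X$ and $c$ components, and each pair has at most $B$ outcomes. The backbone has $\beta$ pairs, each reachable with probability $p_0$. Our lower bounds add two cliques to the graph.*

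## 2 Background and Notation

**Episodic MDPs.** There is a finite set $\mathcal X$ of state-action pairs. The agent plays $T$ episodes of length $H$, with initial states drawn independently from a fixed unknown distribution. Playing $x\in\mathcal X$ produces an *outcome* $z=(r,s')$, consisting of a reward in $[0,1]$ and a next state. Its law $P_x$ is unknown and is the same at every step. The support $Z_x$ of $P_x$ is also unknown, and $|Z_x|\le B$. With deterministic rewards, $B$ is the bound on the number of successor states used in [1].

**Values and regret.** Let $V_h^\pi$ be the value function of a policy $\pi$ and $V_h^\star$ the optimal one, with $V_{H+1}=0$. If episode $t$ uses policy $\pi_t$, the regret is
$$R(T)=\sum_{t=1}^T\big(V_1^\star(s_{t,1})-V_1^{\pi_t}(s_{t,1})\big).$$
We put $f_h^\pi(r,s')=r+V_{h+1}^\pi(s')$ and define $f_h^\star$ likewise. For a signed measure $\mu$ we write $\mu f=\sum_z\mu(z)f(z)$. Variance under $P_x$ is denoted by $\operatorname{Var}_x$.

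Throughout, $L=C\ln(2|\mathcal X|BHT/\delta)$ for a large absolute constant $C$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides powers of $L$.

## 3 Feedback Graphs with Shared Noise

The agent knows a symmetric graph $G$ on $\mathcal X$. Let $\mathcal N(x)$ and $\mathcal N_2(x)$ be the sets of pairs within distance one and two of $x$, including $x$.

Playing $x$ reveals a *scene* $(z_y)_{y\in\mathcal N(x)}$, whose entry $z_x$ is the real outcome. The scene is drawn independently of the past from an unknown law $\mathbb O_x$ with marginals $P_y$. This is the model of [1] for an oracle that does not change over time.

**Definition.** The oracle has *fresh noise at most $\nu$* if, for all $x$ and $y\in\mathcal N(x)$, there is a partial injection $\phi_{xy}$ from $Z_x$ to $Z_y$ with
$$\mathbb O_x\big(z_y=\phi_{xy}(z_x)\big)\ge1-\nu .$$

The agent knows $\nu$ and $B$, but not the maps. Every oracle satisfies the definition with $\nu=1$.

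At the other extreme, suppose each side observation is a deterministic function of the real transition. These functions map $Z_x$ onto $Z_y$, so $|Z_y|\le|Z_x|$ along every edge. By symmetry of $G$ they are bijections, and hence $\nu=0$.

**Graph properties.** We use the independence number $\alpha$, the domination number $\gamma$ and the number of components $c$. Let $G^2$ join distinct pairs at distance at most two in $G$.

- A **packing** is a set of pairs whose neighborhoods $\mathcal N(x)$ are disjoint, that is, an independent set of $G^2$. The largest size of a packing is $\rho$.
- A **backbone** is a dominating set of $G^2$ whose intersection with each component is connected in $G^2$. It is **$p_0$-reachable** if, for each of its pairs, some policy visits that pair with probability at least $p_0$ per episode.

We have $c\le\rho\le\gamma\le\alpha$. There is always a backbone of size at most $2\rho$ [2]. To build one, grow a maximal independent set in each component of $G^2$, choosing every new vertex at $G^2$-distance two from the current set, and keep the intermediate vertices too.

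**Examples.** Let a robot with $A$ actions move on an $n\times n$ torus, and let the oracle report the same action and slip at each visible cell.

a) If the robot sees its row and column, then $\alpha=\gamma=nA$, but $\rho=A$.

b) If it sees only adjacent cells, then $\alpha$ and $\rho$ are of order $n^2A$, but $c=A$.

For any $x,x'$ within distance two, we fix an *anchor* $w(x,x')=w(x',x)\in\mathcal N(x)\cap\mathcal N(x')$.

## 4 Regret Bounds in Terms of the Packing Number

Both of our algorithms use the following planner. Its inputs are a parameter $\eta$ and, for each pair $y$, a signed measure $\hat P_y$ supported on $Z_y$ and a bonus $b(y)\in[0,\infty]$. Let $\hat P_y^+$ be the positive part of $\hat P_y$. Starting from $\tilde V_{H+1}=0$, set $\tilde f_h(r,s')=r+\tilde V_{h+1}(s')$ and
$$\tilde Q_h(y)=\min\Big\{H-h+1,\ \min_{u\in[0,H]}\hat P_y^+\big[\tilde f_h+2\eta(\tilde f_h-u)^2\big]+3b(y)\Big\},\qquad \tilde V_h(s)=\max_a\tilde Q_h(s,a).\tag{1}$$
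The agent follows the greedy policy for one episode.

The gain comes from the estimates $\hat P_y$. A sample for $y$ shares most of its noise with the anchors seen at the same step. Those anchors have often been seen many times from elsewhere, so most of this noise can be subtracted.

**Algorithm 1** (for $\nu\le1/H$). Odd-numbered visits to a pair are *training steps*, and even-numbered visits are *estimation steps*. Set
$$\eta=\min\Big\{\frac1{4H^2},\sqrt{\frac{\rho}{H^2T}}\Big\},\qquad \lambda=\min\Big\{\frac1{4H^2},\sqrt{\frac{\alpha}{\nu H^3T}}\Big\}.\tag{2}$$

1. **Matchings.** Consider the first $2^l$ training scenes at $x$. Put $\hat\phi^l_{xy}(z)=z'$ if the number of scenes satisfying both $z_x=z$ and $z_y=z'$ exceeds the number satisfying exactly one of these equalities by more than $4L$. For $w,y\in\mathcal N(x)$, let $\psi^l_{x,w,y}=\hat\phi^l_{xy}\circ(\hat\phi^l_{xw})^{-1}$.

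2. **Types.** At the start of an episode, let $N(x)$ count the estimation steps so far in $\mathcal N_2(x)$, and let $v(x)$ count the training steps at $x$. If both are positive, then $x$ and its steps in this episode have *type* $(\lfloor\log_2N(x)\rfloor,\lfloor\log_2v(x)\rfloor)$.

3. **Corrected samples.** Consider an estimation step at $x$ with type $(k,l)$ and scene $z$. Let $(x_i,z^i)$, $i\le2^k$, be the pairs and scenes of the first $2^k$ estimation steps in $\mathcal N_2(x)$. Put $w_i=w(x,x_i)$. For each $y\in\mathcal N(x)$, with $\psi_i=\psi^l_{x,w_i,y}$, record the signed measure
$$e_{z_y}+2^{-k}\sum_{i=1}^{2^k}\Big(e_{\psi_i(z^i_{w_i})}-e_{\psi_i(z_{w_i})}\Big).\tag{3}$$
Here $e_z$ is the unit mass at $z$, and is zero if its index is undefined.

4. **Planning.** Before each episode, if $y$ has type $(k,l)$, let $\hat P_y$ be the average of the $n(y)$ corrected samples recorded for $y$ at steps of that type. With $\nu_l=14\nu+32BL2^{-l}$, run (1) using
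$$b(y)=(\lambda+\eta)H^2\nu_l+\frac{(\lambda^{-1}+66BH^2)L}{n(y)}+\frac{(\eta^{-1}+66BH^2)L}{2^k}.\tag{4}$$
If $y$ has no type or $n(y)=0$, use $\hat P_y=0$ and $b(y)=\infty$.

For $\nu>1/H$, the algorithm instead uses the empirical distribution of all $n(y)$ observations of $y$. Its bonus is then $(\eta^{-1}+2BH^2)L/n(y)$, with $\alpha$ replacing $\rho$ in the definition of $\eta$.

**Theorem 1.** *For every symmetric feedback graph and every oracle with fresh noise at most $\nu$, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$R(T)=\tilde O\Big(H\sqrt{\big(\rho+\min\{1,\nu H\}\,\alpha\big)T}+|\mathcal X|BH^2\Big).$$

For $\nu\ge1/H$ the leading term is that of [1]. In example a) it is smaller by a factor of $\sqrt n$. On a star with $\nu=0$ it is $H\sqrt T$, even if no policy can reach the center.

The analysis separates planning from estimation through the following statement.

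**Proposition 2.** *Let $0<\eta\le1/(4H^2)$, and let the agent use (1) with inputs computed from earlier episodes. Consider the conditions*
$$|(\hat P_y-P_y)f_h^\star|\le\eta\operatorname{Var}_y(f_h^\star)+b(y),\qquad |\hat P_y(z)-P_y(z)|\le\frac{P_y(z)}{2H}+\frac{b(y)}{BH}.\tag{5}$$
*Outside an event of probability $2e^{-L}$, if (5) holds for all episodes and all $y,h,z$, then*
$$R(T)\lesssim\eta H^2T+\sum_{t,h}\min\{H,b_t(x_{t,h})\}+H^2L,$$
*where $b_t$ is the bonus in episode $t$ and $x_{t,h}$ is the pair played at its step $h$.*

In (3), only the fresh noise is averaged over the $n(y)$ steps at neighbors in $G$. The shared noise is averaged over $2^k$ steps at neighbors in $G^2$. Summing the reciprocals of these two counts produces $\alpha$ and $\rho$, respectively. Grouping samples by type prevents a neighbor with poorly estimated anchors from degrading the estimate for $y$. The proofs are in Appendices A and B.

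## 5 Faster Learning Using a Reachable Backbone

Now let $\nu=0$. A scene is then determined by any one of its entries, so we identify each $z\in Z_y$ with a scene at $y$. Two scenes at pairs $x,x'$ within distance two *correspond* if they agree at $w(x,x')$. Correspondence is a probability-preserving bijection, and it can be composed along any walk in $G^2$.

To follow such a walk, the agent must have seen the relevant scenes at its intermediate pairs. These pairs may have poor returns. After $m$ visits to each of them, outcomes of total probability about $B/m$ may still be untranslatable. Treating this mass as a bias would give another term of order $\sqrt T$. We instead estimate these rare outcomes from nearby steps, where their small probability keeps the variance low.

**Algorithm 2.** The input is a $p_0$-reachable backbone $D$ of size $\beta$. For all $y,x$ in one component, fix a walk $y,d_1,\dots,d_j,x$ in $G^2$ with all $d_i\in D$, allowing consecutive pairs to coincide. Set
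$$m=\Big\lceil BHL+\big(\rho BHTp_0^2/\beta^2\big)^{1/3}\Big\rceil,\qquad\theta=BL/m.$$
Choose $\eta,\lambda$ as in (2), with $(c,\rho,\theta)$ in place of $(\rho,\alpha,\nu)$.

*First phase.* Visit each pair of $D$ at least $m$ times, using Lemma 7.

*Second phase.* Before each episode, let $N(y)$, $n(y)$ and $v(y)$ count the second-phase steps in the component of $y$, in $\mathcal N_2(y)$, and at $y$.

1. The *far frequency* of $z\in Z_y$ is the fraction of the $N(y)$ steps whose scene corresponds to $z$ along the fixed walk. Its *near frequency* is the fraction of the $n(y)$ steps whose scene corresponds to $z$ directly.

2. Let $U_y$ contain those $z\in Z_y$ whose chain of corresponding scenes, along some fixed walk from $y$, includes a scene at an intermediate pair that did not occur in the first phase. Let $\bar P_y(z)$ be the near frequency if $z\in U_y$, and the far frequency otherwise.

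3. Put $\hat P_y(z)=\bar P_y(z)$ if $z$ has occurred as a real outcome at $y$, and $\hat P_y(z)=0$ otherwise. Run (1) with
$$b(y)=(\lambda+\eta)H^2\theta+\frac L{\eta N(y)}+\frac L{\lambda n(y)}+\frac{4BH^2L}{v(y)}.\tag{6}$$
If $v(y)=0$, use $\hat P_y=0$ and $b(y)=\infty$.

The agent can compute $\hat P_y$ from its observations. Once it has seen the scene $z$ at $y$, it follows each chain through its first-phase records. One of these searches fails exactly when $z\in U_y$.

**Theorem 3.** *If $\nu=0$, Algorithm 2 satisfies, with probability at least $1-\delta$,*
$$R(T)=\tilde O\Big(H\sqrt{cT}+\Big(\frac{\beta\rho BH^4T}{p_0}\Big)^{1/3}+\frac{|\mathcal X|BH^2}{p_0}\Big).$$

Thus a connected graph with a reachable backbone, even a path, has the same leading term as the complete graph. In [1], deliberate visits to informative pairs serve to identify a good policy. With shared noise they also reduce regret, because one observation of a scene lets the agent translate all its later occurrences. The proof is in Appendix C.

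## 6 Statistical Lower Bounds

As in [1], we place a given graph on part of the MDP. The remaining pairs form two cliques, which increase each of $c,\rho,\alpha$ and the smallest backbone size by two. For a packing $I$, define its *overlap* as $\Delta=\max_x|I\cap\mathcal N_2(x)|$.

**Theorem 4.** *Let $G_0$ be a symmetric graph with $K$ vertices and parameters $c,\rho,\alpha$, and let $H,B\ge3$. There is a graph $G$ on $O(K+B)$ pairs, the disjoint union of $G_0$ and two cliques, on which the following hold for every algorithm.*

*(i) If $\nu\in[0,1]$ and $T\ge B\alpha^2$, some instance with fresh noise at most $\nu$ has*
$$\mathbb E R(T)\gtrsim H\sqrt{\big(\rho+\min\{1,\nu H\}\,\alpha\big)T}.$$

*(ii) Let $I$ be a nonempty packing of $G_0$ with overlap $\Delta$. If $0<p_0\le1/4$ and $T\ge B\max\{c,|I|\Delta\}$, some instance with $\nu=0$ and a known $p_0$-reachable smallest backbone has*
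$$\mathbb E R(T)\gtrsim H\sqrt{cT}+\min\Big\{H\sqrt{|I|T},\ \Big(\frac{|I|^2BH^4T}{\Delta p_0}\Big)^{1/3}\Big\}.$$

Part (i) matches the leading term of Theorem 1 for every $G_0$ and every $\nu$.

Part (ii) matches the better of Theorems 1 and 3, apart from their additive terms, whenever $|I|\asymp\rho$ and $|I|/\Delta\gtrsim\beta$. This holds for all graphs of bounded degree. It also holds for a path of $g$ centers, each carrying $d$ pendant paths of length two. There the centers form a backbone, and the $gd$ tips form a packing of overlap $d$.

For example, let $G_0$ be a path or a two-dimensional grid with $K\ge B$ vertices, and put $T_0=(BH/p_0)^2$. For $T\ge KB^2H^2$, the minimax regret in the setting of (ii) is, up to logarithms,
$$\begin{cases}H\sqrt{KT},&T\le KT_0,\\ (K^2BH^4T/p_0)^{1/3},&KT_0\le T\le K^4T_0,\\ H\sqrt T,&T\ge K^4T_0.\end{cases}$$

In the hard instances, the value of each pair in $I$ depends on a sum of about $B/2$ hidden signs, each attached to two rare outcomes. The agent can estimate the signs separately at each pair, which is slow. It can also relate the signs of different pairs by waiting for rare outcomes at costly pairs between them. Balancing the two gives the cube root. Appendix D contains the proof.

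## 7 Related Work

The closest work is that of Dann et al. [1], whose model we refine. Feedback graphs were introduced for bandits by Mannor and Shamir [3]. Later work treats short horizons [4] and contexts [5], and packing-type parameters appear for weakly observable graphs [6]. In models of noisy side observations [7], edge weights describe the quality of each observation separately. To our knowledge, the bounds in this literature do not improve when simultaneous observations are dependent.

When $\nu=0$, the laws within a component agree up to permutations. Asadi et al. [8] study such equivalences and prove a regret bound when the classes and permutations are known. Maillard and Talebi [9] refine confidence sets for unknown permutations. Relocatable action models [10], bandits with a latent random source [11] and exogenous MDPs [12] also share randomness between actions, through known maps. Here the maps must be learned along the edges of the graph, which is the source of both the packing number and the $T^{1/3}$ term.

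Several of our tools are borrowed. Estimate (3) is a control variate with an estimated mean, as in multilevel Monte Carlo [13]. Differences between neighboring or similar arms are exploited in [14, 15]. The planner follows the variance analysis of [16] and the monotone backups of [17]. Lemma 5 adapts the layering argument of [1, Appendix D] and [18]. The lower bound is an argument of Assouad type.

## 8 Conclusion

For symmetric feedback graphs, the independence number measures the cost of the oracle's fresh noise. Shared noise costs only the packing number. For a deterministic oracle with a reachable backbone, the leading term depends only on the number of components.

Our algorithms need finite outcome supports and a bound on $\nu$, and their additive terms can be larger than that of [1]. We have not determined the coefficient of $T^{1/3}$ for every graph, or the value of a backbone when $\nu>0$. Directed graphs, on which the translation maps need not be invertible, also remain open.

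## References

[1] C. Dann, Y. Mansour, M. Mohri, A. Sekhari, K. Sridharan. Reinforcement learning with feedback graphs. arXiv:2005.03789, 2020.

[2] P. Duchet, H. Meyniel. On Hadwiger's number and the stability number. *Annals of Discrete Mathematics*, 1982.

[3] S. Mannor, O. Shamir. From bandits to experts: On the value of side-observations. NeurIPS, 2011.

[4] T. Kocák, A. Carpentier. Online learning with feedback graphs: The true shape of regret. arXiv:2306.02971, 2023.

[5] Y. Wen, Y. Han, Z. Zhou. Stochastic contextual bandits with graph feedback: From independence number to MAS number. arXiv:2402.18591, 2024.

[6] H. Chen, Z. Huang, S. Li, C. Zhang. Understanding bandits with graph feedback. arXiv:2105.14260, 2021.

[7] T. Kocák, G. Neu, M. Valko. Online learning with noisy side observations. AISTATS, 2016.

[8] M. Asadi, M. S. Talebi, H. Bourel, O.-A. Maillard. Model-based reinforcement learning exploiting state-action equivalence. ACML, 2019.

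[9] O.-A. Maillard, M. S. Talebi. How to shrink confidence sets for many equivalent discrete distributions? arXiv:2407.15662, 2024.

[10] B. Leffler, M. Littman, T. Edmunds. Efficient reinforcement learning with relocatable action models. AAAI, 2007.

[11] S. Gupta, G. Joshi, O. Yağan. Correlated multi-armed bandits with a latent random source. ICASSP, 2020.

[12] J. Wan, S. Sinclair, D. Shah, M. Wainwright. Exploiting exogenous structure for sample-efficient reinforcement learning. Preprint, 2024.

[13] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[14] D. Di Castro, C. Gentile, S. Mannor. Bandits with an edge. arXiv:1109.2296, 2011.

[15] K. Eldowa, T. Rahier, A. Cablant, P. Mertikopoulos, P. Gaillard. Leveraging similarities in multi-armed bandits. arXiv:2606.23414, 2026.

[16] M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.

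[17] Z. Zhang, X. Ji, S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT, 2021.

[18] T. Lykouris, É. Tardos, D. Wali. Graph regret bounds for Thompson sampling and UCB. arXiv:1905.09898, 2019.

## A Concentration, Counting and Planning

We use a standard form of Freedman's inequality. Fix $\kappa>0$, and let $X_i$ be martingale differences with $|X_i|\le1/\kappa$. With probability at least $1-2e^{-L}$, for all $n$,
$$\Big|\sum_{i\le n}X_i\Big|\le\kappa\sum_{i\le n}\mathbb E_{i-1}X_i^2+\frac L\kappa.\tag{7}$$
This follows from Ville's inequality and $e^x\le1+x+x^2$ on $[-1,1]$. The steps included in such a sum may be selected using the past and the pair about to be played.

For adapted $Y_i\in[0,u]$, the choice $\kappa=1/(2u)$ gives
$$\sum_{i\le n}\mathbb E_{i-1}Y_i\le2\sum_{i\le n}Y_i+4uL.\tag{8}$$

The upper bounds use a number of events that is polynomial in $|\mathcal X|BHT$, each with failure probability at most $2e^{-L}$. By the choice of $L$, they hold together with probability at least $1-\delta$.

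**Lemma 5.** *Take a symmetric graph on $\mathcal X$ with independence number $\alpha'$, and any subsequence $(x_i)$ of the steps. Let $n_i$ count the steps of this subsequence, from earlier episodes, whose pair equals or is adjacent to $x_i$. For every $A>0$,*
$$\sum_i\min\{H,A/n_i\}\le2(A+H^2)\,\alpha'\ln(eHT).$$

*Proof.* Each summand is at most $2(A+H^2)/(n_i+H)$. Give step $i$ the least positive integer color not used by an earlier step at an equal or adjacent pair. This color is at most $n_i+H$. Each color is used at most $\alpha'$ times, and there are at most $HT$ colors. Hence $\sum_i1/(n_i+H)\le\alpha'\ln(eHT)$. ∎

**Proof of Proposition 2.** Fix an episode and a pair $y$ with $b(y)<\infty$, and drop $y$ from the notation.

By (5), the negative part of $\hat P$ has mass at most $b/H$. Thus $\hat P^+$ satisfies the first inequality of (5) with $2b$ in place of $b$, and the second unchanged.

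Write $\widehat{\operatorname{Var}}(f)=\min_{u\in[0,H]}\hat P^+(f-u)^2$. For every $f$ with values in $[0,H]$, the second inequality of (5) yields
$$|(\hat P^+-P)f|\le\frac{Pf}{2H}+b,\qquad \operatorname{Var}(f)\le2\widehat{\operatorname{Var}}(f)+2Hb,\qquad \widehat{\operatorname{Var}}(f)\le2\operatorname{Var}(f)+Hb.\tag{9}$$

*Optimism.* These bounds give
$$Pf_h^\star\le\hat P^+f_h^\star+2\eta\widehat{\operatorname{Var}}(f_h^\star)+3b.$$
For $u\in[0,H]$, the map $f\mapsto f+2\eta(f-u)^2$ is nondecreasing on $[0,H]$. The backup (1) is therefore monotone in $\tilde f_h$, and backward induction gives $\tilde V_h\ge V_h^\star$.

*Recursion.* Let $\pi$ be the greedy policy, and put $\Gamma_h=\tilde V_h-V_h^\pi\in[0,H]$. For $f\in\{f_h^\star,\tilde f_h\}$ we have $0\le f-f_h^\pi\le\Gamma_{h+1}$, so
$$\operatorname{Var}(f)\le2\operatorname{Var}(f_h^\pi)+2H\,P\Gamma_{h+1}.$$
Split $\tilde f_h=f_h^\star+(\tilde f_h-f_h^\star)$ and apply (5) and (9). This gives
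$$\begin{aligned}\tilde Q_h(y)-P\tilde f_h&\le\eta\operatorname{Var}(f_h^\star)+4\eta\operatorname{Var}(\tilde f_h)+\frac{P\Gamma_{h+1}}{2H}+7b\\&\le10\eta\operatorname{Var}(f_h^\pi)+\frac3HP\Gamma_{h+1}+7b.\end{aligned}$$
For $y=(s,\pi_h(s))$, it follows that
$$\Gamma_h(s)\le(1+3/H)P_y\Gamma_{h+1}+10\eta\operatorname{Var}_y(f_h^\pi)+7\min\{H,b(y)\},$$
the case $b(y)\ge H$ being trivial.

The expected sum of the variances along an episode equals the variance of the return, which is at most $H^2$. Unrolling the recursion gives
$$\Gamma_1(s)\le e^3\Big(10\eta H^2+7\,\mathbb E_\pi\sum_h\min\{H,b(x_h)\}\Big).$$
Sum over episodes and apply (8) with $u=H^2$. ∎

## B Proof of Theorem 1

If $\nu>1/H$, then (7) with $\kappa=\eta$ and $\kappa=1/(2H)$ gives (5). Proposition 2 and Lemma 5 complete the proof in that case. Assume from now on that $\nu\le1/H$.

Generate all scenes in advance, as two independent i.i.d. lists per pair, one for training and one for estimation.

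**Lemma 6.** *On a high-probability event determined by the training lists, each $\psi=\psi^l_{x,w,y}$ is a partial injection satisfying*
$$\mathbb O_x\big(z_y=\psi(z_w)\big)\ge1-\nu_l,\qquad P_w\big(\psi^{-1}\{z\}\big)\le16P_y(z)\quad\text{for all }z\in Z_y.$$

*Proof.* A matched couple $(z,z')$ accounts for more than half of the occurrences of $z$ and more than half of those of $z'$. Hence $\hat\phi^l_{xy}$ is a partial injection.

Let $p$ be the probability under $\mathbb O_x$ that both $z_x=z$ and $z_y=z'$ hold. Let $p'$ be the probability that exactly one holds. By (7) with $\kappa=1/2$, the empirical frequency of the first event is within $p/2+2L2^{-l}$ of $p$, and likewise for $p'$.

If the couple is matched, it follows that $p'<3p$. Thus $P_x(z)$ and $P_y(z')$ both lie in $[p,4p]$. If it is not matched, it follows that $p\le3p'+16L2^{-l}$.

Now sum over the couples $(z,\phi_{xy}(z))$. Their values of $p'$ total at most $2\nu$. Indeed, by injectivity, a scene obeying $\phi_{xy}$ contributes to none of them, and any other scene contributes to at most two. Therefore $z_y=\hat\phi^l_{xy}(z_x)$ fails with probability at most $7\nu+16BL2^{-l}$. Composing two matchings proves both claims. ∎

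### B.1 Validity of the bonuses

Condition on training lists in the event of Lemma 6. All matchings are now fixed. Given the past, an estimation scene at $x$ still has law $\mathbb O_x$.

Fix a function $f$ on $Z_y$, and set $f\circ\psi=0$ wherever $\psi$ is undefined. The measure (3), applied to $f$, equals $P_yf+\xi+\zeta$, where
$$\zeta=2^{-k}\sum_i\big(f\circ\psi_i(z^i_{w_i})-P_{w_i}(f\circ\psi_i)\big)$$
and $\xi$ is the variable
$$f(z_y)-2^{-k}\sum_if\circ\psi_i(z_{w_i})$$
minus its conditional mean.

The anchors $w_i$ are known before the current scene is drawn. So, for fixed $(y,k,l)$, the successive variables $\xi$ are martingale differences. For fixed $(x,y,l)$, the summands of $\zeta$ are also martingale differences. We apply (7) separately to these sequences. We bound the average of the variables $\zeta$ by their largest absolute value, so no independence between them is needed.

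*Value functions.* Let $f=f_h^\star$. Lemma 6 and convexity give $\mathbb E\xi^2\le H^2\nu_l$. Coupling $z_w$ and $z_y$ through $\mathbb O_x$ gives
$$\operatorname{Var}_w(f\circ\psi)\le\mathbb E\big(f\circ\psi(z_w)-P_yf\big)^2\le\operatorname{Var}_y(f)+H^2\nu_l.$$
Using $\kappa=\lambda$ for $\xi$ and $\kappa=\eta$ for $\zeta$, we obtain
$$|(\hat P_y-P_y)f|\le\eta\operatorname{Var}_y(f)+(\lambda+\eta)H^2\nu_l+\frac L{\lambda n(y)}+\frac L{\eta2^k}.$$

*Single outcomes.* Let $f$ be the indicator of $z$. By Lemma 6, $\mathbb E\xi^2\le17P_y(z)$, and each summand of $\zeta$ has variance at most $16P_y(z)$. With $\kappa=1/(66H)$,
$$|\hat P_y(z)-P_y(z)|\le\frac{P_y(z)}{2H}+66HL\Big(\frac1{n(y)}+2^{-k}\Big).$$

Hence (5) holds with the bonus (4).

### B.2 Sum of the bonuses

Discard all steps without a type, of which there are at most $H+1$ per pair. Also discard the first step of each type at each pair. There are at most $L^2$ types, so the discarded steps contribute $\tilde O(|\mathcal X|H^2)$ to $\sum\min\{H,b\}$.

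Steps of one type at one pair are consecutive visits to that pair. At any time, the estimation steps among them therefore number at least half of the retained ones. Consequently, counting only earlier episodes:

- $n(y)$ is at least half the number of retained steps in $\mathcal N(y)$ with the current type of $y$;
- $N(y)$ is at least half the number of retained steps in $\mathcal N_2(y)$;
- $v(y)$ is at least half the number of steps at $y$.

Also $2^{-k}\le2/N(y)$ and $2^{-l}\le2/v(y)$. Apply Lemma 5 to $G$ once for each type, then to $G^2$, and then to the edgeless graph. This gives
$$\sum_{t,h}\min\{H,b_t(x_{t,h})\}=\tilde O\Big((\lambda+\eta)\nu H^3T+\frac\alpha\lambda+\frac\rho\eta+|\mathcal X|BH^2\Big).\tag{10}$$
Since $\nu H\le1$, Proposition 2 and (2) yield
$$R(T)=\tilde O\big(H\sqrt{\rho T}+\sqrt{\nu\alpha H^3T}+|\mathcal X|BH^2\big).\qquad∎$$

## C Proof of Theorem 3

**Lemma 7.** *The first phase can be carried out so that, with high probability, it occupies $O((\beta m+|\mathcal X|BHL^2)/p_0)$ of the $T$ episodes.*

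*Proof.* Before episode $t$, let $D_t$ contain the pairs of $D$ visited fewer than $m$ times. Let $\hat P_x$ be the empirical law of the $n(x)$ real outcomes at $x$, and put $u(x)=2BHL/n(x)$. Applying (7) to each outcome with $\kappa=1/(2H)$ gives
$$|(\hat P_x-P_x)g|\le\frac{P_xg}{2H}+u(x)\qquad\text{for all }g:Z_x\to[0,1].$$

Set $W_{H+1}=0$. Put $W_h(x)=1$ if $x\in D_t$ or $n(x)=0$, and otherwise put
$$W_h(x)=\min\{1,(1+1/H)\hat P_xW_{h+1}+2u(x)\}.$$
Let $W_h(s)=\max_aW_h(s,a)$ and play greedily.

By induction, $W_h$ is at least the largest probability of visiting $D_t$ from step $h$ on. Hence $\mathbb EW_1(s_{t,1})\ge p_0$ while $D_t\ne\varnothing$. For $x\notin D_t$, we also have
$$W_h(x)\le(1+2/H)P_xW_{h+1}+\min\{1,4u(x)\}.$$
Unrolling until the first visit to $D_t$ gives $p_0\le e^2\,\mathbb E_{t-1}Y_t$, where
$$Y_t=\mathbf 1\{\text{episode }t\text{ visits }D_t\}+\sum_h\min\{1,4u(x_{t,h})\}\le2H.$$
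The indicators sum to at most $\beta m$. By Lemma 5 for the edgeless graph, the other terms sum to $O(|\mathcal X|BHL^2)$. Now apply (8). ∎

**Unseen outcomes.** Except with probability $e^{-L}$, an outcome of probability $p$ appears among the first $v$ draws whenever $v>L/p$. So every backbone scene missed in the first phase has probability at most $L/m$. Correspondence preserves probabilities, and hence each $z\in U_y$ has $P_y(z)\le L/m$. Whatever the lengths of the walks,
$$P_y(U_y)\le\theta\le1/H.$$
Similarly, an outcome that has not occurred at $y$ has probability at most $L/v(y)$.

**Validity of the bonuses.** Condition on the first phase, which fixes the sets $U_y$. Each step counted by $N(y)$ or $n(y)$ determines, through a fixed correspondence, an element of $Z_y$ with conditional law $P_y$.

For $f=f_h^\star$ we have
$$\operatorname{Var}_y(f\mathbf 1_{U_y^c})\le\operatorname{Var}_y(f)+H^2\theta,\qquad \operatorname{Var}_y(f\mathbf 1_{U_y})\le H^2\theta.$$
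Apply (7) with $\kappa=\eta$ to the far samples and with $\kappa=\lambda$ to the near samples. This gives
$$|(\bar P_y-P_y)f|\le\eta\operatorname{Var}_y(f)+(\lambda+\eta)H^2\theta+\frac L{\eta N(y)}+\frac L{\lambda n(y)}.$$
Since $v(y)\le n(y)\le N(y)$, the choice $\kappa=1/(2H)$ also gives
$$|\bar P_y(z)-P_y(z)|\le\frac{P_y(z)}{2H}+\frac{2HL}{v(y)}.$$

The last inequality remains true for $\hat P_y$, because the outcomes set to zero have $P_y(z)\le L/v(y)$. Their total mass under $\bar P_y$ is at most $4BHL/v(y)$, so removing them changes $\bar P_yf$ by at most $4BH^2L/v(y)$. Hence (5) holds with the bonus (6).

**Regret.** Apply Lemma 5 to the graph that makes each component a clique, to $G^2$, and to the edgeless graph. We obtain (10) with $(c,\rho,\theta)$ in place of $(\rho,\alpha,\nu)$. Each first-phase episode costs at most $H$. Proposition 2 and Lemma 7 therefore give
$$R(T)=\tilde O\Big(H\sqrt{cT}+\sqrt{\frac{\rho BH^3T}m}+\frac{H\beta m}{p_0}+\frac{|\mathcal X|BH^2}{p_0}\Big).$$
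Substituting $m$ and using $\beta\le|\mathcal X|$ completes the proof. ∎

## D Proof of Theorem 4

### D.1 A family of hard MDPs

Let $J=\lfloor(B-1)/2\rfloor\ge B/4$, and let $I$ be a set of $n$ vertices of $G_0$. Choose $q$ and $\epsilon$ with
$$\frac n{48HT}\le q\le\frac1{4JH},\qquad\epsilon^2=\frac n{192qHT}\le\frac14.\tag{11}$$
Draw independent uniform signs $\sigma_{vj}$ for all vertices $v$ and all $j\le J$.

There are $J$ good absorbing states, $2J+1$ bad ones and one neutral one. Their rewards per step are $1$, $0$ and $1/2$, respectively.

Each vertex $v$ is a state with a single action. Its outcomes are labeled $0$ and $(j,\pm1)$, with
$$P_v(0)=1-2Jq,\qquad P_v(j,\pm1)=q(1\pm\epsilon\sigma_{vj}).$$
If $v\in I$, the reward is $1/2$. Outcome $0$ stays at $v$, and outcomes $(j,+1)$ and $(j,-1)$ lead to the $j$th good and the $j$th bad state. If $v\notin I$, the reward is $0$ and the outcomes lead to distinct bad states.

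When a vertex is played, the oracle makes one draw. With probability $1-2Jq$, all entries of the scene are $0$. With probability $q(1+\epsilon\tau)$ it draws $(j,\tau)$, and the entry at each observed vertex $v$ is $(j,\tau\sigma_{vj})$. This oracle has the correct marginals and $\nu=0$.

Each vertex $v$ also has a start state $u_v$. The initial state is uniform on $\{u_i:i\in I\}$. At $u_v$ there are three actions, all with reward zero:

- *play* leads to $v$;
- *pass* leads to the neutral state;
- *probe* leads to a hub.

The hub has one action per vertex. That action gives reward zero and reaches its vertex with probability $p_0\le1/4$, and a bad state otherwise. The hub pairs form a clique and share one coin. The start and absorbing pairs are deterministic and form the second clique. Neither clique reveals anything about $\sigma$.

All vertices of $G_0$, the hub pairs and the neutral pair can be reached with probability at least $p_0$. So a smallest backbone, fixed independently of $\sigma$, is $p_0$-reachable.

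Let $S_i=\sum_j\sigma_{ij}$. At $u_i$, the advantage of playing over passing is $aS_i$, where
$$a=q\epsilon\sum_{h=2}^H(1-2Jq)^{h-2}(H-h)\ge\frac{q\epsilon H^2}{18}.$$
Probing is worse than passing by at least $H/4$. Let $\bar R$ be the expected regret averaged over $\sigma$, let $Y$ count the probes, and let $u_{i_t}$ be the initial state of episode $t$. Then
$$\bar R\ge\frac H4\,\mathbb EY,\qquad \bar R\ge a\sum_t\mathbb E\big[S_{i_t}^+-S_{i_t}\mathbf 1\{\text{play in episode }t\}\big].\tag{12}$$

### B.2 Information about the signs

Take disjoint vertex sets $F_i\ni i$ for $i\in I$. A step at a vertex is *inside* $F_i$ if all vertices whose signs it can display lie in $F_i$. It *straddles* $F_i$ if some, but not all, of them do. Assume that steps at $I$ straddle no set, and that every other step straddles at most $\Delta$ sets.

Let $N_i$ and $N_i'$ count the steps inside and straddling $F_i$. A vertex outside $I$ is visited only after a successful probe, and only once in that episode. Therefore
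$$\sum_iN_i\le HT,\qquad\sum_i\mathbb EN_i'\le\Delta p_0\,\mathbb EY.\tag{13}$$

Let $\mathcal F_t$ contain the first $t$ episodes and the agent's internal randomness. Put $\mu_{ij}=\mathbb E[\sigma_{ij}\mid\mathcal F_T]$. We claim that
$$\mathbb E\mu_{ij}^2\le2q\,\mathbb EN_i'+12q\epsilon^2\,\mathbb EN_i.\tag{14}$$

To prove this, obtain $\sigma'$ from $\sigma$ by negating $\sigma_{vj}$ for all $v\in F_i$. Conditioning also on the unordered pair $\{\sigma,\sigma'\}$ can only increase the second moment of the posterior mean. That mean then has absolute value $|1-\Lambda|/(1+\Lambda)$, where $\Lambda$ is the likelihood ratio of the history under $\sigma'$ and $\sigma$.

The probability that some straddling step draws index $j$ is at most $2q\,\mathbb EN_i'$. If none does, then $\Lambda$ equals
$$\Lambda_0=\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^{W},$$
where $W$ is the sum of $\tau$ over the inside steps with index $j$.

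The variable $\Lambda_0$ is a product of factors with conditional mean one, so $\mathbb E\Lambda_0=1$. Also $\mathbb EW=2q\epsilon\,\mathbb EN_i$ and $\ln\frac{1+\epsilon}{1-\epsilon}\le3\epsilon$. Taking expectations in
$$\Big(\frac{1-\Lambda_0}{1+\Lambda_0}\Big)^2\le2\big(1-\sqrt{\Lambda_0}\big)^2\le2(\Lambda_0-1-\ln\Lambda_0)$$
proves (14).

Put $\chi=\frac1{nJ}\sum_{i,j}\mathbb E\mu_{ij}^2$. By (11)–(14),
$$\chi\le\frac{8q\Delta p_0\bar R}{nH}+\frac1{16}.$$
So either $\bar R\ge nH/(128q\Delta p_0)$ or $\chi\le1/8$.

The likelihood of each observed scene involves at most one index $j$. The posterior therefore factorizes over $j$, and
$$\mathbb E\big(\mathbb E[S_i\mid\mathcal F_T]\big)^2=J-\mathbb E\operatorname{Var}(S_i\mid\mathcal F_T)=\sum_j\mathbb E\mu_{ij}^2.$$
The index $i_t$ is uniform and independent of $\sigma$ and $\mathcal F_{t-1}$. Since $S_i$ has mean zero, Jensen's inequality gives
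$$\mathbb E\big[S_{i_t}\mathbf 1\{\text{play in episode }t\}\big]\le\frac1{2n}\sum_i\mathbb E\big|\mathbb E[S_i\mid\mathcal F_{t-1}]\big|\le\frac12\sqrt{J\chi}.$$
From $\mathbb ES_i^2=J$ and $\mathbb ES_i^4\le3J^2$, Hölder's inequality gives $\mathbb ES_i^+\ge\frac12\sqrt{J/3}$. If $\chi\le1/8$, then (12) yields $\bar R\ge aT\sqrt J/10$. In either case,
$$\bar R\gtrsim\min\Big\{\frac{nH}{q\Delta p_0},\ \sqrt{JqnH^3T}\Big\},\tag{15}$$
where the first entry is infinite if $\Delta p_0=0$. Some choice of $\sigma$ has expected regret at least $\bar R$.

### B.3 Choice of parameters

**Components.** Let $I$ contain one vertex from each component, and let $F_i$ be that component. No step straddles. With $q=1/(4JH)$, condition (11) holds for $T\ge Bc$, and (15) gives $\bar R\gtrsim H\sqrt{cT}$.

**Packings.** Let $I$ be the given packing, and put $F_i=\mathcal N(i)$. Steps at $I$ straddle no set. A step that straddles $F_i$ is within distance two of $i$, so the overlap is a valid choice of $\Delta$. Take
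$$q=\min\Big\{\frac1{4JH},\ \Big(\frac n{\Delta^2p_0^2JHT}\Big)^{1/3}\Big\},$$
which satisfies (11) when $T\ge Bn\Delta$. The two entries of (15) are equal at the second value of $q$, and the second entry is the smaller one below that value. Thus
$$\bar R\gtrsim\min\Big\{H\sqrt{nT},\ \Big(\frac{n^2BH^4T}{\Delta p_0}\Big)^{1/3}\Big\}.$$
Taking the harder of these two families proves (ii). A maximum packing and a sufficiently small $p_0$ give the term $H\sqrt{\rho T}$ in (i).

**Fresh noise.** Let $I$ be a maximum independent set. Put $F_i=\{i\}$, $p_0=0$ and $q=\min\{\nu,1/H\}/(4J)$. Modify the family so that every vertex outside $I$ has the single outcome $0$.

On each edge of $G_0$, the partial map $0\mapsto0$ fails with probability at most $2Jq\le\nu$. A step at $i\in I$ displays only the sign of $i$, and no vertex outside $I$ is ever visited. If (11) holds, (15) therefore gives
$$\bar R\gtrsim H\sqrt{\min\{1,\nu H\}\,\alpha T}.$$
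If (11) fails, then $q<\alpha/(48HT)$. The right-hand side is then at most $H\alpha\sqrt J\le H\sqrt T$, which the packing bound already covers. This proves (i). ∎
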